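# On the Exact L₁ Error of Frequency Polygons in Higher Dimensions, and When They Match Kernel Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hjort (1986) gave upper bounds for the expected $L_1$ error of the generalized frequency polygon and of its average shifted version, on bounded regions and for densities with three continuous derivatives. For independent observations and any fixed number of shifts, we find the limit of $n^{2/(d+4)}$ times the least $L_1$ error over $\mathbb R^d$, for every density $f$. The limit is finite precisely when $f^{1/2}$ is integrable and all $d$ pure second derivatives of $f$ are finite measures. For the product triangle kernel estimator, only one positively weighted sum of these derivatives needs to be a finite measure. When $d\ge2$ the difference can cost the polygon a factor $(\log n)^{d/(d+4)}$, even at continuously differentiable densities with compact support. In these dimensions a common number of shifts per axis of order at least $(\log n)^{1/2}$ is necessary and sufficient for attaining the rate $n^{-2/(d+4)}$ wherever the kernel estimator does.

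*Key words and phrases:* linear blend, average shifted histograms, expected $L_1$ distance, singular measures, necessary and sufficient conditions, number of shifts.

## 1. Introduction.

Scott (1985a, 1985b) showed that interpolating a histogram, or averaging shifted copies of it, brings its accuracy close to that of a kernel estimator. Hjort (1986) carried this to $d$ dimensions with the generalized frequency polygon (GFP), which is the linear blend of the histogram, and the GFP of the average shifted histogram (GFP-ASH). His Theorems 1 and 3 bound the expected $L_1$ distance through the sum IMAD + IAB of integrated mean absolute deviation and integrated absolute bias. They assume three continuous derivatives and a bounded region of integration. He regarded the distance itself as intractable.

More is known for other estimators. Devroye and Györfi (1985, Chapter 5) give exact expansions for univariate histograms and kernel estimators, along with lower bounds valid for all univariate densities. Hall and Wand (1988) minimize the kernel expansion, and Holmström and Klemelä (1992) treat multivariate kernel estimators under smoothness and tail conditions. The closest work on polygons known to us is Beirlant, Berlinet and Györfi (1999). They prove universal $L_1$ consistency of piecewise linear estimators, and obtain the kernel rate for twice differentiable densities with compact support. The effect of binning on squared error is studied by Jones (1989) and Hall and Wand (1996).

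These results suggest that polygons match kernel estimators in rate. We determine when this is so in $L_1$. Section 2 replaces Hjort's bounds by an asymptotic equality over all of $\mathbb R^d$, assuming only that $f^{1/2}$ is integrable and that the pure second derivatives are finite measures. Section 3 shows that, for a fixed number of shifts, these conditions are necessary for the rate $n^{-2/(d+4)}$, even along a subsequence and even if the grid is chosen from the data. Section 4 lets the number of shifts grow and finds the threshold $(\log n)^{1/2}$ for $d\ge2$. Section 5 discusses the results, and the proofs are completed in the Appendix.

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^d$. Choose binwidths $h=(h_1,\dots,h_d)$, positive integers $m=(m_1,\dots,m_d)$ and an origin $t$, and put
$$\delta_i=h_i/m_i,\qquad H=h_1\cdots h_d,\qquad N=nH,\qquad r=n^{-1/(d+4)}.$$
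The *nodes* are the points $t+(k_1\delta_1,\dots,k_d\delta_d)$, $k\in\mathbb Z^d$, and $[y]$ is the node nearest to $y$. The *cell* $I(x)$ is the box with $2^d$ neighbouring nodes as corners that contains $x$. The position of $x$ in its cell is $u(x)$, where $u_i(x)$ is the fractional part of $(x_i-t_i)/\delta_i$. With $\Lambda_h(z)=H^{-1}\prod_i(1-|z_i|/h_i)_+$, define
$$\hat f(x)=\frac1n\sum_{j=1}^nK(x,X_j),\qquad K(x,y)=\Lambda_h(x-[y]).\tag{1.1}$$
This function equals the average shifted histogram at the nodes and is affine in each coordinate on each cell. It is therefore the GFP-ASH, and it is the GFP when all $m_i=1$; compare Jones (1989).

We write $\|\cdot\|$ for the $L_1$ or total variation norm and $\|\cdot\|_D$ for its restriction to $D$. The derivatives $f_{ii}=\partial_i^2f$ are taken in the sense of distributions. The letters $C$ and $\gamma$ denote positive constants that may depend on $d$ and $f$ and may change from line to line.

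## 2. The Expected L₁ Distance.

Let $\mathcal F$ be the class of densities for which $\int f^{1/2}<\infty$ and each $f_{ii}$ is a finite signed measure. Nothing is asked of the mixed derivatives. For $f\in\mathcal F$ write
$$f_{ii}=a_i(x)\,dx+\sigma_i,$$
with $\sigma_i$ singular. All remainders in this section are uniform in $t$ and $m$.

The kernel $K$ lies between $0$ and $1/H$, integrates to one in each argument, and vanishes unless $|x_i-y_i|\le 3h_i/2$ for all $i$. Put
$$Pf(x)=\int K(x,y)f(y)\,dy=E\hat f(x),\qquad B=Pf-f.$$
Let $w_0$ be the product distribution whose $i$th factor has mass $(1-|k|/m_i)_+/m_i$ at $k\delta_i$. Comparison of values at the grid points gives $\Lambda_h=w_0*\Lambda_\delta$.

### 2.1. Bias of the GFP-ASH.

Take $d=1$ first. Then $K(x,\cdot)$ is the density of $x+V_1+V_2+V_3$, with independent terms. Here $V_1$ equals $-u\delta$ or $(1-u)\delta$ with probabilities $1-u$ and $u$, $V_2$ has law $w_0$, and $V_3$ is uniform on $(-\delta/2,\delta/2)$. The mean is $x$ and the variance is $2h^2b_m(u)$, where
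$$b_m(u)=\frac1{12}+\frac{u(1-u)-1/12}{2m^2},\qquad \kappa_m=\int_0^1b_m\,du=\frac1{12}\Big(1+\frac1{2m^2}\Big).\tag{2.1}$$
The Peano kernel
$$T(x,s)=\int K(x,y)(y-s)_+\,dy-(x-s)_+$$
is continuous, is nonnegative by Jensen's inequality, and vanishes for $|x-s|>3h/2$. Taylor's formula gives $Pg-g=\int T(\cdot,s)g''(s)\,ds$ for smooth $g$. Moreover,
$$\int T(x,s)\,ds=h^2b_m(u(x)),\qquad \int T(x,s)\,dx=\kappa_mh^2\quad\text{for every }s.\tag{2.2}$$
The first identity is the case $g(y)=y^2/2$. For the second, $\int(Pg-g)=0$ for every test function $g$, so $\int T(x,s)\,dx$ is affine in $s$. Since $T(x+\delta,s+\delta)=T(x,s)$ it is also periodic, hence constant. Averaging the first identity over a period gives its value.

In $d$ dimensions write $\kappa_i=\kappa_{m_i}$ and $P=P_1\cdots P_d$, where $P_i$ acts on coordinate $i$. By (2.2), $T/(\kappa_ih_i^2)$ defines a Markov operator $T_i$ on finite measures, acting on coordinate $i$. The identity $P_if-f=\kappa_ih_i^2T_if_{ii}$ extends from smooth functions by mollification. Telescoping yields
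$$B=\sum_i\kappa_ih_i^2M_if_{ii},\qquad M_i=P_1\cdots P_{i-1}T_i.\tag{2.3}$$
Each $M_i$ is positive, preserves total mass, and moves mass by at most $2|h|$. In particular $\|B\|\le\sum_i\kappa_ih_i^2\|f_{ii}\|$.

For continuous $a$ with compact support, (2.2) and uniform continuity give $\|\kappa_iM_ia-b_{m_i}(u_i(\cdot))a\|\to0$ as $h\to0$. Both operators are uniformly bounded on $L_1$, so this holds for all integrable $a$. Thus, for $f\in\mathcal F$,
$$\|B-B_0-S\|=o(|h|^2),\qquad B_0=\sum_ih_i^2b_{m_i}(u_i(\cdot))a_i,\qquad S=\sum_i\kappa_ih_i^2M_i\sigma_i.\tag{2.4}$$
The measure $S$ is a function, because the other terms in (2.3) are.

### 2.2. Variance and mean absolute deviation.

In this subsection $f$ is any density. The calculation in Hjort (1986, Section 4.2) gives $H\int K(x,y)^2dy=v(u(x))$, where
$$v(u)=\prod_i\frac{2m_i^2+1-6u_i(1-u_i)}{3m_i^2}\in[2^{-d},1].$$
Let $s(x)^2=\operatorname{Var}\hat f(x)$ and $s_0(x)^2=v(u(x))f(x)/N$. Then
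$$Ns^2=H\int K(\cdot,y)^2f(y)\,dy-H(Pf)^2.$$
The first term is an $L_1$ contraction applied to $f$. Approximation of $f$ by continuous functions shows that it differs from $v(u(\cdot))f$ by $o(1)$ in $L_1$. The second term has integral at most $\sup_x HPf(x)$, which tends to zero with $h$. By the Cauchy–Schwarz inequality,
$$\|s-s_0\|_D=o(N^{-1/2})\quad\text{as }h\to0,\text{ for bounded }D.\tag{2.5}$$

Put $\Psi(b,s)=E|b+sZ|$, with $Z$ standard normal. This function is 1-Lipschitz in each argument, and for $s\ge0$
$$\max\{|b|,(2/\pi)^{1/2}s\}\le\Psi(b,s)\le|b|+(2/\pi)^{1/2}s.$$
For the mean $\bar\xi$ of $n$ independent copies of a centred variable $\xi$, Lemma 8 of Devroye and Györfi (1985, p. 90) states that $E|b+\bar\xi|$ differs from $\Psi(b,(E\xi^2/n)^{1/2})$ by at most $CE|\xi|^3/(nE\xi^2)$, for all $b$. In our case $|\xi|\le1/H$, so
$$\big|E|\hat f-f|-\Psi(B,s)\big|\le C/N.\tag{2.6}$$

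This bound cannot be integrated over $\mathbb R^d$. In the tails we use instead
$$E|\hat f-Pf|\le\min\{2Pf,(Pf/N)^{1/2}\}\le(f/N)^{1/2}+2|B|.\tag{2.7}$$
The last step holds because $y\mapsto\min\{2y,(y/N)^{1/2}\}$ is increasing and subadditive. In particular,
$$E\|\hat f-f\|\le3\|B\|+N^{-1/2}\int f^{1/2}.\tag{2.8}$$

### 2.3. The singular parts.

Cancellation among the $d$ terms of $S$ could make the error depend on the position of the grid. We exclude this by Theorem 1.1 of De Philippis and Rindler (2016). It concerns a finite vector measure $\mu$ satisfying a constant-coefficient system $\mathcal A\mu=0$. At almost every point with respect to the singular part of $|\mu|$, it asserts that $d\mu/d|\mu|$ lies in the kernel of the principal symbol of $\mathcal A$ at some $\xi\ne0$.

The measure $\mu=(f_{11},\dots,f_{dd})$ satisfies $\partial_j^2\mu_i-\partial_i^2\mu_j=0$, and the kernel at $\xi$ is spanned by $(\xi_1^2,\dots,\xi_d^2)$. Consequently there is a Borel set $A$ such that
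$$\text{every }\sigma_i\text{ is nonnegative on }A\text{ and nonpositive off }A.\tag{2.9}$$
For $d=1$ this is the Hahn decomposition. Fernández-Real and Tione (2021) apply the same theorem to the pure second derivatives of subharmonic functions.

For $f\in\mathcal F$ define
$$\begin{aligned}L(h,\tau)={}&\int_{\mathbb R^d}\int_{[0,1]^d}\Psi\Big(\sum_ih_i^2b_{m_i}(u_i)a_i(x),\ \tau\{v(u)f(x)\}^{1/2}\Big)\,du\,dx\\&+\sum_i\kappa_ih_i^2\|\sigma_i\|.\end{aligned}\tag{2.10}$$
Jensen's inequality gives $L\ge\|\sum_i\kappa_ih_i^2f_{ii}\|$. This norm dominates the Fourier transform at a fixed small frequency on each axis, so it is at least $\gamma|h|^2$. Together with $\Psi(b,s)\ge(2/\pi)^{1/2}s$ this shows, uniformly in $m$, that
$$L(h,\tau)\ge\gamma(|h|^2+\tau).\tag{2.11}$$

**Theorem 1.** *Let $f\in\mathcal F$, $h\to0$ and $N\to\infty$. Then, uniformly in $t$ and $m$, and with all integrals taken over $\mathbb R^d$,*
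$$E\|\hat f-f\|=\{1+o(1)\}\,L(h,N^{-1/2}),$$
$$\mathrm{IMAD}+\mathrm{IAB}=E\|\hat f-Pf\|+\|B\|=\{1+o(1)\}\{L(0,N^{-1/2})+L(h,0)\}.$$

**Remark 1.** The leading terms of Hjort's bounds follow from
$$L(h,\tau)\le L(0,\tau)+L(h,0)\le\tau\Big(\frac2\pi\Big)^{1/2}\int v^{1/2}du\int f^{1/2}dx+\sum_i\kappa_ih_i^2\|f_{ii}\|.$$
The first inequality is strict whenever some $a_i$ is nonzero on a subset of $\{f>0\}$ of positive measure.

## 3. Arbitrary Densities.

### 3.1. Two ways of bounding the bias from below.

The function $Pf$ is a mixture of translates of $\Lambda_\delta$ centred at nodes. Rounding such a translate gives masses $\frac18,\frac34,\frac18$ at three adjacent nodes in each coordinate. Hence $P(Pf)=w*Pf$, where $w$ is $w_0$ convolved with these three-point laws. It follows that
$$w*f-f=B+PB-w*B.\tag{3.1}$$
Under $w$ the coordinates $W_i$ are independent and symmetric, with $|W_i|\le h_i$ and variance $2\kappa_ih_i^2$. Through (3.1) the bias controls a weighted sum of the $f_{ii}$.

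To separate the terms of that sum we use the shape of the estimator. The polynomial $q(z)=z^2-z+\frac16$ is orthogonal to affine functions on $[0,1]$, and $|q|\le\frac16$ there. Writing $\langle\cdot\rangle_I$ for the mean over a cell, we obtain
$$\langle|B|\rangle_I\ge6\,|\langle f\,q(u_i)\rangle_I|.\tag{3.2}$$
For $g$ twice continuously differentiable on the closed cell, two integrations by parts give
$$\langle g\,q(u_i)\rangle_I=\delta_i^2\big\langle g_{ii}\,u_i^2(1-u_i)^2/12\big\rangle_I.\tag{3.3}$$
The weight on the right is nonnegative and has mean $1/360$.

### 3.2. The least attainable error.

Put $R_n=\inf_{h,t}E\|\hat f-f\|$. For $f\in\mathcal F$ and $h=rc$ we have $L(h,N^{-1/2})=r^2\Phi(c)$, where
$$\Phi(c)=L\big(c,(c_1\cdots c_d)^{-1/2}\big).$$
This function is continuous, and by (2.11) it attains a positive minimum on $(0,\infty)^d$. Let $C_m(f)$ be that minimum, and let $C_m(f)=\infty$ if $f\notin\mathcal F$.

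**Theorem 2.** *Fix $d\ge1$ and $m$. For every density $f$ on $\mathbb R^d$,*
$$n^{2/(d+4)}R_n\to C_m(f),\qquad n^{2/(d+4)}\inf_{h,t}\|\hat f-f\|\to C_m(f)\quad\text{almost surely}.$$

**Remark 2.** The second infimum is taken after the sample has been seen. No data-based choice of binwidths and origin can therefore improve on $C_m(f)$, or attain the rate $n^{-2/(d+4)}$ outside $\mathcal F$.

## 4. A Growing Number of Shifts.

Without the rounding, (1.1) becomes the product triangle kernel estimator
$$f^*(x)=n^{-1}\sum_j\Lambda_h(x-X_j).$$
Put $R_n^*=\inf_hE\|f^*-f\|$. Section 2.2 applies to $f^*$ with $v=(2/3)^d$. In place of (3.1) we have $w*f-f=B$, with $w=\Lambda_h$ and $\kappa_i=1/12$. There is, however, no counterpart of (3.2).

This leads to a larger class. Let $\mathcal G$ consist of the densities for which $\int f^{1/2}<\infty$ and $\sum_i\alpha_if_{ii}$ is a finite measure for some strictly positive $\alpha_1,\dots,\alpha_d$. For $d=1$ it equals $\mathcal F$.

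**Theorem 3.** *Let $d\ge2$. Use $m_n$ shifts on every axis, where $m_n$ is any sequence of positive integers, and put $\ell_n=1+m_n^{-2}\log n$.*

*(a) If $f\in\mathcal G$, then $R_n^*\asymp n^{-2/(d+4)}$. If $f\notin\mathcal G$, then both $n^{2/(d+4)}R_n^*$ and $n^{2/(d+4)}R_n$ tend to infinity.*

*(b) If $f\in\mathcal G$, then $R_n/R_n^*=O(\ell_n^{d/(d+4)})$. If in addition $m_n/(\log n)^{1/2}\to\infty$, then $R_n/R_n^*\to1$.*

*(c) For each $\beta\in(0,1)$ there is a compactly supported $f\in\mathcal G$, whose gradient is Hölder continuous of order $\beta$, such that $R_n/R_n^*\asymp\ell_n^{d/(d+4)}$ for every sequence $m_n$.*

*In particular, the GFP-ASH attains the rate $n^{-2/(d+4)}$ at every density where $f^*$ does if and only if $\liminf m_n/(\log n)^{1/2}>0$.*

## 5. Discussion.

### 5.1. Comparison with kernel density estimators.

A kernel estimator benefits when curvatures in different directions cancel. A polygon is straight along each axis within a cell, and pays for each curvature separately. In $L_2$ one has $\|f_{ii}\|_2\le\|\Delta f\|_2$, so the two smoothness requirements coincide. In $L_1$ there is no such inequality (Ornstein, 1962). Theorem 3 gives the resulting loss: for fixed $m_n$ and $f\in\mathcal G$ it is at most of order $(\log n)^{d/(d+4)}$, and this order occurs.

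### 5.2. Choice of smoothing parameters.

Let $f\in\mathcal F$ and fix $m$. The proof of Theorem 2 shows that deterministic binwidths are asymptotically optimal exactly when $h/r$ approaches the set of minimizers of $\Phi$. The origin plays no part to first order, even if the grid is aligned with kinks of $f$.

As an example, $f(x)=\prod_i(1-|x_i|)_+$ has $a_i=0$ and $\|\sigma_i\|=4$, so all of its bias is singular. For the GFP,
$$\Phi(c)=A_0(c_1\cdots c_d)^{-1/2}+\tfrac12|c|^2,\qquad A_0=\Big(\frac2\pi\Big)^{1/2}\Big\{\frac23+\frac{\sqrt2}3\log(1+\sqrt2)\Big\}^d.$$
The best choice is $c_i=(A_0/2)^{2/(d+4)}$, and the limit in Theorem 2 is $\frac12(d+4)(A_0/2)^{4/(d+4)}$.

### 5.3. Concluding remarks.

Our results concern the $L_1$ parts of Hjort's Theorems 1 and 3, for grids parallel to the axes. We have not considered squared error or the ASH without interpolation. When $C_m(f)=\infty$ we do not determine the actual rate in general. The condition $m_n/(\log n)^{1/2}\to\infty$ is shown to be sufficient for $R_n/R_n^*\to1$ on $\mathcal G$, but we do not claim that it is necessary.

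## Appendix

Three lemmas precede the proofs of the theorems. Write $D_n=[-n,n]^d$.

**Lemma A.1.** *Let $f$ be any density. Let $h,t,m$ depend on $n$, and suppose that $e_n=E\|\hat f-f\|_{D_n}\to0$ along a subsequence. Along that subsequence, $h\to0$, $N\to\infty$, and*
$$|h|^2+N^{-1/2}=O(e_n).$$
*If moreover $e_n=O(r^2)$, then $h_i\asymp r$ for all $i$, and $f\in\mathcal G$. The same statements hold for $f^*$.*

*Proof:* Jensen's inequality gives $\|B\|_{D_n}\le e_n$. Since $Pf$ and $f$ are densities, $\|B\|\to0$. Choose $\xi_0>0$ so that the characteristic function of $f$ has modulus at least $1/2$ on the ball of radius $\xi_0$. Take Fourier transforms in (3.1) at frequency $\xi=\min(\xi_0,1/h_i)$ on axis $i$:
$$3\|B\|\ge\tfrac12E(1-\cos\xi W_i)\ge\tfrac1{36}\min(\xi_0^2h_i^2,1).$$
Thus $h\to0$.

For a test function $\psi$, expand $w*\psi-\psi$ by Taylor's formula and use (3.1). As $P$ and $w$ move mass by at most $2|h|$, we obtain for large $n$
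$$\Big|\sum_i\kappa_ih_i^2\int f\psi_{ii}\Big|\le3e_n\sup|\psi|+O_\psi(|h|^3).\tag{A.1}$$
If $e_n/|h|^2\to0$ along a further subsequence, this gives $\sum_i\alpha_if_{ii}=0$ for some nonzero vector $\alpha$. The Fourier transform near zero rules that out. Hence $|h|^2=O(e_n)$.

Let $p(x)$ be the probability of the box with centre $x$ and sides $3h_i$. Then $\int p=3^dH$, and $\hat f(x)=0$ with probability at least $(1-p(x))^n$. The set $\{np>M\}$ has volume at most $3^dN/M$. If $N$ stayed bounded along a subsequence, this set would have $f$-probability at most $1/2$ for a large fixed $M$, and $\liminf e_n\ge e^{-M}/2$ would follow. So $N\to\infty$. Now (2.5) and (2.6), applied on larger and larger cubes, give
$$\liminf N^{1/2}e_n\ge(2/\pi)^{1/2}2^{-d/2}\int f^{1/2}.\tag{A.2}$$
In particular $N^{-1/2}=O(e_n)$.

Suppose that $e_n=O(r^2)$. Then $|h|=O(r)$ and $N=O(r^{-4})$, so $\int f^{1/2}<\infty$ by (A.2). Also $N^{-1/2}=O(r^2)$ gives $H\ge\gamma r^d$, whence $h_i\asymp r$. Divide (A.1) by $r^2$ and pass to a subsequence on which $\kappa_ih_i^2/r^2\to\alpha_i>0$. The limit shows that $\sum_i\alpha_if_{ii}$ is a finite measure. The changes needed for $f^*$ were listed in Section 4. ∎

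Say that $f$ *has an expansion* at $x$ if, for some polynomial $\pi_x$ of degree at most two, the mean of $|f-\pi_x|$ over the ball of radius $R$ about $x$ is $o(R^2)$ as $R\to0$. Such a polynomial is unique. Functions in $W^{2,2}_{\rm loc}$ have expansions almost everywhere, given by their weak derivatives (Calderón and Zygmund, 1961).

The first assertion of the next lemma, and its method of proof, are essentially known; see Alberti, Bianchini and Crippa (2014) and Ambrosio, Ponce and Rodiac (2018). We give the argument because the second assertion depends on its details.

**Lemma A.2.** *Let $d\ge2$ and $f\in\mathcal G$. Then $f$ has an expansion at almost every $x$. If $a_i(x)=\partial_i^2\pi_x$ is integrable over $\mathbb R^d$, then $f_{ii}$ is a finite measure.*

*Proof:* Rescale the axes so that $\Delta f=\mu$ is a finite measure. Let $\Gamma$ be the fundamental solution of $\Delta$.

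For $\lambda>0$ take the maximal dyadic cubes $Q_j$ with $|\mu|(Q_j)>\lambda|Q_j|$, and call their sides $\rho_j$ and their centres $z_j$. The Calderón–Zygmund decomposition is $\mu=g+\sum_j\nu_j$, where $\nu_j$ is carried by $Q_j$ and has total mass zero, and
$$\sum_j|Q_j|\le\|\mu\|/\lambda,\qquad\sum_j\|\nu_j\|\le2\|\mu\|,\qquad\|g\|_2^2\le2^d\lambda\|\mu\|.$$
Put $U_j=\Gamma*\nu_j$. Subtracting $\Gamma(x-z_j)$ under the integral gives
$$\|U_j\|_D\le C\|\nu_j\|\rho_jR\quad\text{for every ball }D\text{ of radius }R,\tag{A.3}$$
$$|\nabla^kU_j(x)|\le C\|\nu_j\|\rho_j|x-z_j|^{1-d-k}\quad\text{for }|x-z_j|\ge\sqrt d\,\rho_j,\ k=0,1,2.\tag{A.4}$$
Since $\rho_j\le(\|\mu\|/\lambda)^{1/d}$, the series $U=\sum_jU_j$ converges in $L_{1,\rm loc}$, and $U\to0$ there as $\lambda\to\infty$.

The function $F=f-U$ satisfies $\Delta F=g$, so $F\in W^{2,2}_{\rm loc}$. By (A.3), the integral of $|F|$ over a large ball of radius $R$ is $O(R)$. Let $g_i\in L_2$ be obtained from $g$ by the Fourier multiplier $\xi_i^2/|\xi|^2$. Then $F_{ii}-g_i$ is harmonic and tempered, hence a polynomial. Its integral against $\psi(\cdot/R)$ is $O(R^{-1}+R^{d/2})=o(R^d)$ for every test function $\psi$, so it is zero. Thus $\|F_{ii}\|_2\le\|g\|_2$.

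Let $\Omega$ be the union of the balls of radius $2\sqrt d\,\rho_j$ about the $z_j$, and put $G_j(x)=\|\nu_j\|\rho_j|x-z_j|^{-d-1}$. Then
$$|\Omega|\le C\|\mu\|/\lambda,\qquad\int_{\Omega^c}\sum_jG_j\le C\|\mu\|.$$
Fix $x\notin\Omega$ with $\sum_jG_j(x)<\infty$, and let $\pi_{j,x}$ be the second order Taylor polynomial of $U_j$ at $x$. For every $R>0$, the mean of $|U_j-\pi_{j,x}|$ over the ball of radius $R$ about $x$ is at most $CR^2G_j(x)$. For $R\le|x-z_j|/2$ this follows from (A.4) with $k=2$. For larger $R$, bound $U_j$ by (A.3) and $\pi_{j,x}$ by (A.4).

The case $R=1$, with (A.3), shows that $\sum_j\pi_{j,x}$ converges. Dominated convergence over $j$ then shows that this sum is an expansion of $U$ at $x$. So $f$ has an expansion almost everywhere off $\Omega$, with $|a_i-F_{ii}|\le C\sum_jG_j$. Letting $\lambda\to\infty$ proves the first assertion.

For the second,
$$\|F_{ii}\|\le|\Omega|^{1/2}\|g\|_2+\|a_i\|+C\|\mu\|\le\|a_i\|+C\|\mu\|.$$
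The bound does not depend on $\lambda$, and $F\to f$ in $L_{1,\rm loc}$. Hence $f_{ii}$ is a finite measure. ∎

**Lemma A.3.** *Fix $m$, let $f$ be any density, and put $J=\|\hat f-f\|_{D_n}$. Almost surely, the supremum of $|J-EJ|$ over all $t$ and all $h\in[n^{-2},n]^d$ is $O(n^{-9/20})$.*

*Proof:* We may take $0\le t_i<\delta_i$. Only observations in $[-3n,3n]^d$ affect $J$, and the indices $k_i$ of their nearest nodes are $O(n^3)$. On each axis, cut $[-3n,3n]$ into at most $n^6$ intervals of marginal probability at most $n^{-6}$.

Call two values of $(h,t)$ equivalent if they lie in the same cube of a mesh of width $n^{-7}$ and assign the same node index to every endpoint of these intervals. The index of an endpoint $z$ changes only across the lines $t_i+(k+\frac12)\delta_i=z$. There are polynomially many relevant lines, and hence polynomially many classes.

Within a class, only $O(n^3)$ intervals have different indices at their two ends. Let $V$ count the observations with a coordinate in one of these. It is binomial with success probability $O(n^{-3})$. Every other relevant observation keeps its node index throughout the class. Its node therefore moves by $O(n^{-4})$, and its kernel changes by $O(n^{-2})$ in $L_1$. Within the class, $J$ thus varies by at most $2V/n+O(n^{-2})$, and $EJ$ by $O(n^{-2})$.

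Changing one observation changes $J$ by at most $2/n$. The bounded differences inequality, used as in Devroye (1991), gives
$$\Pr(|J-EJ|>y)\le2e^{-ny^2/2}.\tag{A.5}$$
Take $y=n^{-9/20}$. Apply (A.5) to one member of each class and Hoeffding's inequality to each $V/n$. The Borel–Cantelli lemma completes the proof. ∎

**Proof of Theorem 1.** Put $\varepsilon=|h|^2+N^{-1/2}$. By (2.11) it suffices to obtain remainders $o(\varepsilon)$. Fix $\eta>0$.

By (2.3) and (2.7) there is a cube $D$ such that, for $|h|\le1$, both $E|\hat f-f|$ and $\Psi(B,s_0)$ have integral at most $\eta\varepsilon$ over $D^c$. On $D$ we use (2.5) and (2.6). Since $\eta$ is arbitrary, (2.4) gives
$$E\|\hat f-f\|=\int\Psi(B_0+S,s_0)\,dx+o(\varepsilon).$$

Next we separate $S$. We have $|B_0|+s_0\le\varepsilon Y$ for the fixed integrable function $Y=\sum_i|a_i|+f^{1/2}$. By (2.9) and inner regularity, there are compact Lebesgue null sets $F_+\subset A$ and $F_-\subset A^c$ that together carry all but $\eta$ of $\sum_i|\sigma_i|$. Choose disjoint open neighbourhoods $O_+$ and $O_-$ whose union $O$ satisfies $\int_OY\le\eta$.

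For small $h$, the part of $S$ arising from $F_+$ is nonnegative and carried by $O_+$. The part arising from $F_-$ is nonpositive and carried by $O_-$. The rest has norm at most $\eta\varepsilon$. Because the $M_i$ preserve mass,
$$\|S\|_{O^c}\le\eta\varepsilon,\qquad\Big|\|S\|_O-\sum_i\kappa_ih_i^2\|\sigma_i\|\Big|\le2\eta\varepsilon.$$
The difference $\Psi(B_0+S,s_0)-\Psi(B_0,s_0)$ is within $2\varepsilon Y$ of $|S|$, and its modulus is at most $|S|$. Use the first fact on $O$ and the second off $O$, and let $\eta\to0$. This gives
$$E\|\hat f-f\|=\int\Psi(B_0,s_0)\,dx+\sum_i\kappa_ih_i^2\|\sigma_i\|+o(\varepsilon).$$

Finally, replace $a_i$ and $f^{1/2}$ by their cell means, both here and in (2.10). Cell means converge in $L_1$ uniformly over the grids, so each integral changes by $o(\varepsilon)$. After the replacement the two integrals agree cell by cell. This proves the first formula.

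The same steps with the first argument of $\Psi$ set to zero give IMAD. With the second argument set to zero they give IAB. ∎

**Proof of Theorem 2.** We first show that every deterministic sequence $(h,t)$ satisfies
$$\liminf r^{-2}E\|\hat f-f\|_{D_n}\ge C_m(f).\tag{A.6}$$
Suppose that the lower limit is finite, and pass to a subsequence that attains it. By Lemma A.1, $f\in\mathcal G$ and we may assume $h/r\to c\in(0,\infty)^d$.

We claim that $f\in\mathcal F$. Only $d\ge2$ needs proof. By Lemma A.2, $f$ has an expansion at almost every $x$. Since $m$ is fixed, the cell $I(x)$ has diameter $O(r)$ and volume of order $r^d$. Hence (3.2), and (3.3) applied to $\pi_x$, give
$$\liminf\delta_i^{-2}\langle|B|\rangle_{I(x)}\ge|a_i(x)|/60.$$
For bounded $D$ and large $n$ we have $\int_D\langle|B|\rangle_{I(x)}dx\le\|B\|_{D_n}=O(r^2)$. Fatou's lemma therefore bounds $\int_D|a_i|$ independently of $D$. The second assertion of Lemma A.2 proves the claim.

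By (2.3) and (2.7), the expected error outside $D_n$ is now $o(r^2)$. Theorem 1 identifies the lower limit as $\Phi(c)$, and (A.6) follows. For $f\in\mathcal F$, taking $h=rc$ with $c$ a minimizer of $\Phi$ gives the matching upper bound. This proves the first limit.

The almost sure upper bound follows from the same choice, since (A.5) also holds for the error over $\mathbb R^d$. For $h\in[n^{-2},n]^d$, the lower bound follows from (A.6) and Lemma A.3, because $n^{-9/20}=o(r^2)$. If some $h_i>n$, the $i$th marginal density of $\hat f$ is at most $1/n$. If some $h_i<n^{-2}$, it is supported on a set of length at most $2/n$. In both cases $\|\hat f-f\|\to2$, uniformly over such grids and over samples. ∎

**Proof of Theorem 3.** Write $m=m_n$ and $\ell=\ell_n$. For a scalar $\eta$, let $\Lambda_\eta$ be the kernel with all binwidths equal to $\eta$.

*Part (a).* The assertion for $f\notin\mathcal G$ follows from Lemma A.1. So does $R_n^*\ge\gamma r^2$, since $|h|^2+N^{-1/2}\ge r^2$ for all $h$.

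Let $f\in\mathcal G$. Rescaling the axes changes neither $R_n$ nor $R_n^*$, so we may assume that $\mu=\Delta f$ is a finite measure. The function $\Xi=\Gamma*\Lambda_1-\Gamma$ is locally integrable. It is $O(|x|^{-d-1})$ at infinity by Taylor's formula, because the linear term vanishes by symmetry and the quadratic term is a multiple of $\Delta\Gamma=0$. Thus $\Xi\in L_1$. Since $\Lambda_\eta*f-f=\eta^{2-d}\,\Xi(\cdot/\eta)*\mu$,
$$\|\Lambda_\eta*f-f\|\le C\eta^2.\tag{A.7}$$
Now (2.8), with $\eta=r$, gives $R_n^*=O(r^2)$.

*Part (b).* Let $P^\delta$ be the operator $P$ for the same nodes, with binwidths $\delta$ and no shifts. Then
$$Pf-\Lambda_h*f=w_0*(P^\delta f-\Lambda_\delta*f).$$
The quantity $\|P^\delta g-\Lambda_\delta*g\|$ is at most $2\|g\|$. It is also at most $\sum_i\delta_i^2\|g_{ii}\|$, by (2.3) and the same telescoping for the convolution.

Let $\phi_s$ be the heat kernel and $f_s=\phi_s*f$. From $\partial_sf_s=\phi_s*\mu$ and $\|\partial_i^2\phi_s\|\le C/s$ we get, for $s\le1$,
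$$\|f_s-f\|\le s\|\mu\|,\qquad\|\partial_i^2f_s\|\le C+C\|\mu\|\log(1/s).$$
Splitting $f$ into $f-f_s$ and $f_s$, with $s=|\delta|^2$, gives
$$\|Pf-\Lambda_h*f\|\le C|\delta|^2\log(1/|\delta|)\qquad(|\delta|\le\tfrac12).\tag{A.8}$$
Take all $h_i$ equal to $\eta=(n\ell^2)^{-1/(d+4)}$. Then (A.7) and (A.8) give $\|B\|\le C\eta^2\ell$, and (2.8) gives
$$R_n\le C\{\eta^2\ell+(n\eta^d)^{-1/2}\}=O(r^2\ell^{d/(d+4)}).$$

Suppose now that $m/(\log n)^{1/2}\to\infty$. By Lemma A.1, binwidths whose risk is within $1/n$ of $R_n$, or of $R_n^*$, satisfy $h_i\asymp r$. It is therefore enough to show that $E\|\hat f-f^*\|=o(r^2)$ whenever the two estimators use the same such $h$.

The mean of $\hat f-f^*$ has norm $o(r^2)$ by (A.8). If $\eta$ is a sufficiently large constant multiple of $r$, then
$$|K(x,y)-\Lambda_h(x-y)|\le Cm^{-1}\Lambda_\eta(x-y).$$
As in (2.7), the mean absolute deviation of $\hat f-f^*$ is thus at most
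$$Cm^{-1}\big\{(f/(n\eta^d))^{1/2}+2|\Lambda_\eta*f-f|\big\}.$$
Its integral is $O(r^2/m)=o(r^2)$ by (A.7).

*Part (c).* Put $\alpha=d-1+\beta$ and $\theta=2^{-d/\alpha}<\frac12$. Let $\nu$ be the $d$-fold product of the Cantor measure on $[0,1]$ that retains two end intervals, each of relative length $\theta$, at every step. Generation $k$ consists of $2^{dk}$ cubes of side $\theta^k$ and mass $\theta^{k\alpha}$. A ball of radius $R$ has mass at most $CR^\alpha$.

Let $U=\Gamma*\nu$. Summation over dyadic annuli shows that $U$ is continuously differentiable and that
$$|\nabla U(x)-\nabla U(x')|\le C|x-x'|^\beta,\qquad|\nabla^3U(x)|\le C\operatorname{dist}(x,\operatorname{supp}\nu)^{\alpha-d-1}.\tag{A.9}$$
For the first bound, use $|\nabla\Gamma(z)|\le C|z|^{1-d}$ within distance $2|x-x'|$ of $x$, and $|\nabla^2\Gamma(z)|\le C|z|^{-d}$ farther away.

Let $f$ be the density proportional to $\chi_0(U+M)$. Here $\chi_0\ge0$ is a test function equal to one on $[-1,2]^d$, and the constant $M$ makes $U+M$ positive on its support. Then $f$ has the stated smoothness and $\Delta f$ is a finite measure, so $f\in\mathcal G$.

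We next show that each generation contributes a fixed amount to every $\int|U_{ii}|$. Measure distances in the maximum norm, and put $\zeta=(1-2\theta)/3$. The *shell* of a cube $Q$ of generation $k$ is the set of points whose distance from $Q$ lies strictly between $\zeta\theta^k/2$ and $\zeta\theta^k$. Cubes of that generation are at least $3\zeta\theta^k$ apart, and $\theta<\frac12$. Hence all shells of all generations are disjoint. Let $A_k$ be the union of those of generation $k$. Its volume is at most $C\theta^{k(d-\alpha)}$.

Choose a test function $\chi$ supported at distance less than $\zeta$ from $[0,1]^d$, and equal to one on a neighbourhood of the points at distance at most $\zeta/2$. Define
$$\psi_i=\chi-\frac1{2(d-1)}\sum_{j\ne i}\partial_j^2\{\chi(x)(x_j^2-x_i^2)\}.$$
This function vanishes wherever $\chi$ is locally constant, so it is supported in the shell of $[0,1]^d$. By antisymmetry in $i$ and $j$, $\sum_i\partial_i^2\psi_i=\Delta\chi$. Translating and dilating these functions to $Q$, we obtain
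$$\nu(Q)=\int U\Delta\chi_Q=\sum_i\int U_{ii}\psi_{i,Q}\le C\sum_i\int_{\text{shell of }Q}|U_{ii}|.$$
Sum over the cubes of generation $k$. Since $U$ and $A_k$ are invariant under permutations of the coordinates, $\int_{A_k}|U_{ii}|\ge\gamma_0>0$ for all $i$ and $k$.

Suppose that $|\delta|\le\epsilon\theta^k$, with $\epsilon\le\zeta/4$. By (A.9), the oscillation of $U_{ii}$ on a cell meeting $A_k$ is at most $C\epsilon\theta^{k(\alpha-d)}$. For a sufficiently small fixed $\epsilon$, therefore,
$$\int_{A_k}\inf_{I(x)}|U_{ii}|\,dx\ge\gamma_0/2.$$
On these cells (3.2) and (3.3) give $\langle|B|\rangle_I\ge\delta_i^2\inf_I|f_{ii}|/60$, the infimum being zero if $f_{ii}$ changes sign. The number of admissible generations is of order $\log(1/|\delta|)$. Sum over them, taking $i$ with the largest $\delta_i$. For all small $\delta$, whatever the origin and the number of shifts,
$$\|B\|\ge\gamma|\delta|^2\log(1/|\delta|).\tag{A.10}$$

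Finally choose $(h,t)$ with risk at most $R_n+1/n$. By (b) and Lemma A.1, $|h|$ is bounded by a negative power of $n$, so $\log(1/|\delta|)\ge\gamma\log n$. Combining (A.10) with Lemma A.1, and using $|\delta|=|h|/m$ and $H\le|h|^d$, we find for large $n$
$$R_n+1/n\ge\gamma\{|h|^2\ell+(n|h|^d)^{-1/2}\}\ge\gamma r^2\ell^{d/(d+4)}.$$
With (a) and (b) this proves (c). The last assertion of the theorem follows, since $\ell_n$ is bounded exactly when $\liminf m_n/(\log n)^{1/2}>0$. ∎
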